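# A SHORT PROOF OF THE MARTIN–ZAMAR THEOREM ON EFFICIENCY-CONSTRAINED BIAS-ROBUST ESTIMATION

Claude

*Autonomous unpublished manuscript*

In 1993, Martin and Zamar studied the monotone M-estimates of location, with known scale, whose maximum asymptotic bias over the ε-contaminated Gaussian family has a prescribed value larger than that of the median. They showed that the Gaussian variance of any such estimate can be matched or reduced by a ψ function which is a truncated combination of the identity and a hyperbolic sine. Their proof divides the competing ψ functions into three classes and appeals to Hampel's optimality theorem. We give a short, self-contained proof with no cases: The intermediate value theorem selects one ψ function, and one pointwise inequality shows that it beats every competitor. The proof also shows that the optimum is unique and that both of its coefficients are positive. When the scale is unknown, the same argument solves the corresponding variational problem, provided that ψ is no longer required to be monotone.

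*AMS subject classifications.* 62F35, 62G35.
*Key words and phrases.* Bias-robustness, efficiency, M-estimate, projection.

## 1. Introduction.

Let $Y_1,\dots,Y_n$ be a sample from a member of the family

$$\mathscr F=\{F\colon F(x)=(1-\varepsilon)\Phi(x-\mu)+\varepsilon H(x)\},\tag{1.1}$$

where $0<\varepsilon<0.5$, Φ is the standard normal distribution function and the distribution $H$ is unrestricted. An M-estimate $T_n$ of μ is a root of $\sum\psi(Y_i-T_n)=0$. Huber (1964) showed that no translation equivariant estimate has a smaller maximum asymptotic bias over $\mathscr F$ than the median, for which this bias is

$$B_{\rm MED}=\Phi^{-1}[0.5/(1-\varepsilon)].$$

Since the Gaussian efficiency of the median is only $2/\pi$, it is natural to allow a maximum bias $B>B_{\rm MED}$ and to ask how small the Gaussian variance can then be made.

Hampel (1968) answered the local version of this question, in which the gross-error sensitivity takes the place of the maximum bias; see also Hampel, Ronchetti, Rousseeuw and Stahel (1986), Section 2.4. For fixed ε, known scale and monotone ψ, the answer is the main result of Martin and Zamar (1993), their Theorem 2: It is enough to consider truncated combinations of $x$ and $\sinh(Bx)$. Later, Fraiman, Yohai and Zamar (2001) treated criteria which combine the bias with the variance under contamination, and arrived at a different family of truncated ψ functions. The latter work is compared with the infinitesimal approach in Ruckdeschel (2010), Section 4.4.

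The only earlier proof of the Martin–Zamar theorem known to us is the original one, which sorts the competitors by gross-error sensitivity. Small sensitivities are handled by Hampel's theorem and the monotonicity of the variance of Huber's estimates in the tuning constant. Large sensitivities need a separate least squares argument. For the intermediate range, a $2\times2$ linear system is solved, the signs of its solution are analyzed, a candidate with the same sensitivity as the competitor is found, and the least squares argument is run again. The candidate depends on the competitor, and the best one is then located by a grid search.

Our proof does not match sensitivities. We select a single candidate in advance, as a zero of a function on $[0,1]$ whose signs at the two endpoints are evident. This choice makes one inequality valid for all competitors at once.

Several ingredients are borrowed. The family of candidates is that of Martin and Zamar, and our Lemma 1 is a variant of their Lemma 3. The pointwise inequality (3.3) is a linear form of Hampel's device, which they also use. Fixing the truncation by a scalar equation is familiar in the infinitesimal theory [Rieder (1994), Theorem 5.5.7], and our equation is the usual orthogonality condition for projection on a convex cone [Moreau (1962)]. What we add is the observation that this equation can be solved at sight along the family of candidates, and that it removes the rest of the original argument. None of the results just cited is assumed in the proof.

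Section 2 states the problem and Section 3 solves it. Section 4 records what the argument gives when the scale is unknown.

## 2. Maximum asymptotic bias and the dual problem.

**2.1. *The maximum bias.*** We take $\mu=0$, write φ for the standard normal density and put $\beta=\varepsilon/(1-\varepsilon)$. The ψ functions are subject to the following assumption.

(A) ψ is odd, bounded, continuous, nondecreasing and not identically zero.

We recall the standard formula for the maximum bias, which serves only to interpret the constraint (C2) below. The function

$$g(z)=\int_{-\infty}^\infty\psi(x+z)\varphi(x)\,dx=\int_0^\infty\psi(x)[\varphi(x-z)-\varphi(x+z)]\,dx$$

is odd, continuous and strictly increasing, with $g(\infty)=\psi(\infty)$. The asymptotic value of $T_n$ at $F\in\mathscr F$ is the root $z$ of $g(z)=\beta\int\psi(y-z)\,dH(y)$. The last integral is at most $\psi(\infty)$ in absolute value, and it approaches this bound as $H$ moves off to $+\infty$. Hence the maximum bias $B_\psi$ is determined by

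$$g(B_\psi)=\beta\psi(\infty).\tag{2.1}$$

**2.2. *The dual problem.*** Fix $B>B_{\rm MED}$. Since all our functions are odd, we work on $[0,\infty)$, with

$$\langle f_1,f_2\rangle=\int_0^\infty f_1(x)f_2(x)\varphi(x)\,dx,\qquad J(f)=\langle f,f\rangle .$$

Let $I(x)=x$ and

$$\Delta(x)=\frac{\varphi(x-B)-\varphi(x+B)}{\varphi(x)}=2e^{-B^2/2}\sinh(Bx).$$

We have $\langle1,\Delta\rangle=2\Phi(B)-1$, which exceeds β because $B>B_{\rm MED}$. Thus

$$\Delta\text{ is continuous},\quad \Delta(0)=0,\quad \Delta>0\text{ on }(0,\infty),\quad \beta<\langle1,\Delta\rangle<\infty.\tag{2.2}$$

Let $\Psi_B$ be the class of functions which satisfy (A) and

(C1) $\quad 2\langle\psi,I\rangle=1$,

(C2) $\quad \langle\psi,\Delta\rangle=\beta\psi(\infty)$.

The asymptotic variance at Φ is $J(\psi)/(2\langle\psi,I\rangle^2)$, which equals $2J(\psi)$ under the normalization (C1). Since $g(B)=\langle\psi,\Delta\rangle$, equation (2.1) shows that (C2) means $B_\psi=B$, and that the weaker condition

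(C2′) $\quad \langle\psi,\Delta\rangle\ge\beta\psi(\infty)$

means $B_\psi\le B$. The dual problem is to minimize $J$ over $\Psi_B$.

## 3. Solution with scale known.

**3.1. *Candidate solutions.*** For $0\le t\le1$ and $k>0$, let

$$\theta_t=(1-t)I+t\Delta,\qquad G_t(k)=\langle\min(k\theta_t,1),\Delta\rangle .$$

LEMMA 1. *For each $t$, the function $G_t$ is strictly increasing and the equation $G_t(k)=\beta$ has a unique root $k(t)$. This root is continuous in $t$.*

PROOF. By (2.2) and dominated convergence, $G_t(k)$ is continuous in $(t,k)$, tends to $0$ as $k\to0$ and tends to $\langle1,\Delta\rangle>\beta$ as $k\to\infty$. It is strictly increasing in $k$ because $0<k\theta_t(x)<1$ for small $x>0$. This gives $k(t)$. If $k'<k(t_0)<k''$, then $G_t(k')<\beta<G_t(k'')$ at $t=t_0$, and therefore for all $t$ near $t_0$. For these $t$ we have $k'<k(t)<k''$. □

Our candidates are the functions

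$$u_t=\min(k(t)\theta_t,1),\qquad 0\le t\le 1.$$

They run from Huber's function $u_0$ to the truncated hyperbolic sine $u_1$, and each satisfies $\langle u_t,\Delta\rangle=\beta$. Define $c_1$ and $c_2$ by

$$k(0)=1/c_1,\qquad k(1)=1/\Delta(c_2).\tag{3.1}$$

These are the constants $c_1$ and $c_2$ of Martin and Zamar, that is, the points at which $I$ and Δ must be truncated in order to satisfy (C2).

**3.2. *Solution of the dual problem.*** Theorem 2 of Martin and Zamar (1993) asserts that for each $\psi\in\Psi_B$ there is a function in $\Psi_B$ of the form displayed below, with $\alpha_1,\alpha_2\ge0$ and $c$ between $c_1$ and $c_2$, at which $J$ is at most $J(\psi)$. The following theorem contains this assertion.

THEOREM 1. *Let $0<\varepsilon<0.5$ and $B>B_{\rm MED}$. There exist $\alpha_1>0$, $\alpha_2>0$ and $c$, with $c_2<c<c_1$, such that*

$$\psi^*(x)=\begin{cases}\alpha_1x+\alpha_2\Delta(x),&|x|\le c,\\ [\alpha_1c+\alpha_2\Delta(c)]\operatorname{sgn}(x),&|x|>c,\end{cases}$$

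*belongs to $\Psi_B$ and*

$$J(\psi)\ge J(\psi^*)+J(\psi-\psi^*)$$

*for every ψ satisfying* (A), (C1) *and* (C2′). *In particular, $\psi^*$ is the unique minimizer of $J$ over $\Psi_B$.*

PROOF. *Choice of the candidate.* The function

$$h(t)=\langle u_t,\;u_t-(1-t)k(t)I\rangle$$

is continuous on $[0,1]$, by Lemma 1 and dominated convergence. We have $h(0)<0$ because $u_0=\min(k(0)I,1)$, and $h(1)=J(u_1)>0$. Fix $t\in(0,1)$ with $h(t)=0$, and write $a=(1-t)k(t)>0$, $b=tk(t)>0$ and $u=u_t=\min(aI+b\Delta,1)$. Then

$$\langle u,\Delta\rangle=\beta,\qquad\langle u,u-aI\rangle=0.\tag{3.2}$$

Let $\psi^*$ be the odd extension of $\lambda u$, where $\lambda=1/(2\langle u,I\rangle)$. It satisfies (C1) and (C2).

*Optimality.* Let ψ be a competitor and put $v=\psi/\psi(\infty)$, so that $v\le1$ and $\langle v,\Delta\rangle\ge\beta$. At every point of $[0,\infty)$,

$$(v-u)(u-aI-b\Delta)\ge0,\tag{3.3}$$

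since either the second factor vanishes, or $u=1$ and both factors are nonpositive. Integrating and using (3.2), we get

$$\langle v,u-aI\rangle=\langle v-u,u-aI\rangle\ge b\langle v-u,\Delta\rangle\ge0.$$

Thus $\langle\psi,u\rangle\ge a\langle\psi,I\rangle=a/2$, while (3.2) gives $\langle\psi^*,u\rangle=a\langle\psi^*,I\rangle=a/2$. It follows that $\langle\psi-\psi^*,\psi^*\rangle\ge0$, and so

$$J(\psi)=J(\psi^*)+J(\psi-\psi^*)+2\langle\psi-\psi^*,\psi^*\rangle\ge J(\psi^*)+J(\psi-\psi^*).$$

*The truncation point.* Since $aI+b\Delta$ increases from $0$ to ∞, the function $\psi^*$ satisfies (A) and has the stated form, with $\alpha_1=\lambda a$, $\alpha_2=\lambda b$ and $c$ the root of $ac+b\Delta(c)=1$. For $0<x<c$, strict convexity of Δ gives $\Delta(x)/\Delta(c)<x/c$. The value $u(x)$ is the average of these two numbers with weights $b\Delta(c)$ and $ac$, so it lies strictly between them. For $x\ge c$ we have $u(x)=1$. Hence

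$$G_1(1/\Delta(c))<\langle u,\Delta\rangle=\beta<G_0(1/c),$$

which by Lemma 1 and (3.1) says that $c_2<c<c_1$. □

**3.3. *The efficiency constraint.*** The proof gives $2J(\psi^*)=2\lambda\langle\psi^*,u\rangle=\alpha_1$, so the Gaussian efficiency of $\psi^*$ is $1/\alpha_1$. Among the functions satisfying (A) whose efficiency is at least $1/\alpha_1$, only the multiples of $\psi^*$ have maximum bias as small as $B$. Indeed, after normalization by (C1), any such function with $B_\psi\le B$ satisfies (C2′) and $J(\psi)\le J(\psi^*)$, and Theorem 1 forces $\psi=\psi^*$.

## 4. The variational problem with scale unknown.

Suppose that the residuals are divided by a scale estimate whose largest asymptotic value is $\bar s$. Martin and Zamar (1993), Section 4, show that the bias constraint for monotone ψ is then (C2) with Δ replaced by

$$\tilde\Delta(x)=\bar s\,\frac{\varphi(\bar sx-B)-\varphi(\bar sx+B)}{\varphi(x)}.$$

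(We retain the constant factor $\bar s$ from the change of variables.) For $\bar s>1$ this function is not monotone, and their existence lemma does not apply. Guided by numerical work, they proposed a combination of $I$ and $\tilde\Delta$ cut off at a constant height, which itself need not be monotone. Our argument confirms this form for the variational problem in which monotonicity is dropped.

THEOREM 2. *Let $0<\varepsilon<0.5$, $B>B_{\rm MED}$ and $\bar s>0$. Consider the odd continuous functions ψ which have a finite limit $\psi(\infty)$ and satisfy $|\psi|\le\psi(\infty)$,* (C1) *and $\langle\psi,\tilde\Delta\rangle\ge\beta\psi(\infty)$. Among them $J$ has a unique minimizer. For $x\ge0$ it equals $\min(\alpha_1x+\alpha_2\tilde\Delta(x),M)$, with positive constants $\alpha_1$, $\alpha_2$ and $M$.*

PROOF. Since $\langle1,\tilde\Delta\rangle=2\Phi(B)-1$, the function $\tilde\Delta$ satisfies (2.2). Lemma 1 and the first two parts of the proof of Theorem 1 use no other property of Δ, and they use (A) only through $\psi\le\psi(\infty)$ and $\psi(\infty)>0$. They therefore apply with $\tilde\Delta$ in place of Δ. The resulting $\psi^*$ lies in the present class, because $a>0$ makes $u(x)=1$ for all large $x$. □

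When this minimizer is monotone, it is also optimal under (A). Otherwise Theorem 2 gives only a lower bound for the variance under (A), and we do not determine the best monotone ψ.

## 5. Concluding remarks.

Martin and Zamar left their variational derivation as a heuristic, because convexity is lost when the truncation point and height are varied. It is restored by (C2′): The functions with $\langle\psi,\Delta\rangle\ge\beta\sup_{x\ge0}\psi(x)$ form a convex cone, and the proof of Theorem 1 identifies $u$ as the projection of $aI$ on this cone.

Finally, with known scale, the inequality $\alpha_2>0$ and the uniqueness in Theorem 1 show that Huber's ψ function is never exactly optimal, however close it may be. The inequality $c_2<c_1$, which Martin and Zamar observed numerically, holds for all $0<\varepsilon<0.5$ and $B>B_{\rm MED}$. Since every zero of $h$ yields the optimum, their grid search can be replaced by bisection.
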